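# Continuous-Time Mean–Risk Portfolio Selection: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the theorems of Jin, Yan and Zhou on the existence of optimal portfolios in a complete continuous-time market. The expected terminal wealth is prescribed, and risk is the expectation of a function $f$ of the deviation from it. First let $f$ vanish on gains and be strictly decreasing on losses. A single move-and-rescale step shows that no target other than the risk-free one has an optimal portfolio, provided the pricing kernel has no atom at the relevant end of its support. An example shows that this proviso, which is missing from their semivariance theorem, cannot be dropped. Next let $f$ be convex and strictly convex at $0$, and let the kernel be atomless with full support. One argument then covers all four of their cases, and shows in addition that the targets having an optimal portfolio always form an interval.

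## 1 Introduction

The variance, which Markowitz [9] adopted as a measure of risk, charges an investor for gains as well as for losses. The semivariance [10] and other asymmetric measures avoid this, but it is less clear that they can be minimized. In a single period the minimal semivariance is attained [6]. The continuous-time question was studied by Jin, Yan and Zhou [8], whose results we cite by their numbers in the version of February 24, 2005. For a complete market with an atomless pricing kernel of full support, they proved two general results.

- A downside risk has no minimizer unless the target is the risk-free one (Theorems 5.1 and 5.2).
- For a convex risk function that is strictly convex at $0$, the targets admitting a minimizer, and the minimizers themselves, are described by a curve of Lagrange multipliers (Theorems 6.3–6.6).

Wong, Yam and Zheng [12] later revisited the semivariance case and several solvable examples by means of a first-order condition. Gao, Zhou, Li and Cao [5] restored attainment in related models by capping the terminal wealth. Attainment with a single multiplier is analyzed in [7], and with finitely many moment constraints and strictly convex integrands in [2].

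In this paper we reprove both general results of [8] in full, and slightly strengthen each.

For downside risk, the proof in [8] introduces an auxiliary problem, constructs minimizing sequences, and handles high and low targets by different methods. We instead improve an arbitrary payoff in one step: keep its losses, move its gains so as to overshoot the constraint, and scale down. No limit, derivative or multiplier is involved. Scaling and the concentration of gains both occur in Lemmas 5.1–5.3 of [8], and the principle of placing gains in cheap states is classical [3]. The saving comes from applying them directly to a supposed minimizer.

For convex risk we keep the multipliers and the parametrization of [8], but shorten the analysis. The multipliers below a given pair form an ordered set that meets every horizontal and every vertical segment across a rectangle. Such a set is automatically a continuous curve. Allowing the inverse of $\partial f$ to take infinite values removes the distinction between four cases. We also obtain continuity at the ends of the curve, which excludes an isolated solvable target left possible by Theorems 6.3 and 6.4 of [8].

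No lemma of [8] is used, nor is its weighted mean–variance model, which we do not revisit. Beyond elementary real analysis, we need only the solvability of linear backward stochastic differential equations and the existence of subgradients.

Section 2 sets up the problem. Section 3 treats downside risk. Section 4 specializes to the semivariance, where Theorem 4.1 of [8] turns out to need an extra hypothesis. Section 5 treats convex risk, and Section 6 concludes.

## 2 Problem formulation

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\mathcal F_t\}$. The interest rate $r(t)$, the row vector $B(t)$ of excess returns and the $m\times m$ volatility matrix $\sigma(t)$ are bounded and progressively measurable, with $\sigma\sigma'\ge\delta I_m$ for some $\delta>0$. A portfolio $\pi(\cdot)$ is *admissible* if it is progressively measurable and $E\int_0^T|\pi(t)|^2dt<\infty$. Its wealth process satisfies

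$$dx(t)=[r(t)x(t)+B(t)\pi(t)]dt+\pi(t)'\sigma(t)dW(t),\qquad x(0)=x_0 .$$

Given $f:\mathbf R\to\mathbf R$ and a target $z\in\mathbf R$, the mean–risk problem is

$$\text{minimize } Ef(x(T)-Ex(T))\quad\text{over admissible }\pi(\cdot)\text{ with }Ex(T)=z. \tag{1}$$

Put $\theta:=B(\sigma')^{-1}$. The pricing kernel

$$\rho:=\exp\Big\{-\int_0^T\big[r(t)+\tfrac12|\theta(t)|^2\big]dt-\int_0^T\theta(t)dW(t)\Big\}$$

has moments of all orders.

We recall the standard reduction to a static problem (see, e.g., [1]). By [4, Theorem 2.1 and Proposition 2.2], for each $X\in L^2(\mathcal F_T)$ the equation

$$dx=(rx+\theta y)dt+y'dW,\qquad x(T)=X,$$

has a unique square-integrable adapted solution $(x,y)$, and $x(0)=E[\rho X]$. Substituting $y=\sigma'\pi$, we see that the terminal wealths reachable from $x_0$ are exactly the $X\in L^2(\mathcal F_T)$ with $E[\rho X]=x_0$, each by a unique admissible portfolio. With $Y=X-z$, problem (1) thus becomes the case

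$$\xi=\rho,\qquad q=2,\qquad y_0=x_0-zE\rho \tag{2}$$

of the following problem.

Let $\xi>0$ be a random variable on any probability space, let $q\ge1$ and $y_0\in\mathbf R$, and put $\mathcal X:=\{Y\in L^q:\xi Y\in L^1\}$. The static problem is

$$\text{minimize } Ef(Y)\quad\text{subject to } Y\in\mathcal X,\ \ EY=0,\ \ E[\xi Y]=y_0. \tag{3}$$

No moment of $\xi$ is assumed finite. The function $f$ will be either nonnegative and monotone, or convex. So it is locally bounded, and $Ef(Y)$ is well defined in $(-\infty,+\infty]$.

**Remark 2.1** If $\xi$ is not constant, choose two events of positive probability on which $\xi$ is bounded and has different averages. Linear combinations of their indicators have finite risk and realize every value of $(EY,E[\xi Y])$ in $\mathbf R^2$. If $\xi$ is constant, only $y_0=0$ is feasible, and then $Y=0$ is feasible. In either case an optimal solution of (3) has finite risk.

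## 3 The Mean–Downside-risk Model

**Assumption 3.1** $f=0$ on $[0,\infty)$, and $f$ is strictly decreasing on $(-\infty,0]$.

For $y_0\ne0$ define

$$\xi^*:=\operatorname{ess\,inf}\xi\ \text{ if } y_0<0,\qquad \xi^*:=\operatorname{ess\,sup}\xi\ \text{ if } y_0>0 .$$

**Theorem 3.1** *Let Assumption 3.1 hold, let $y_0\neq0$, and suppose that $P(\xi=\xi^*)=0$. Then (3) has no optimal solution.*

*Proof:* Let $Y$ be feasible with finite risk. Since $EY=0$ and $Y$ is not zero, $EY_+=EY_->0$. Put $\kappa:=E[\xi Y_+]/EY_+$.

If $y_0<0$, then $\xi>\xi^*$ a.s., so $\kappa>\xi^*$ and $A:=\{\xi<\kappa\}$ has positive probability. If $y_0>0$, then likewise $\kappa<\xi^*$, and $A:=\{\kappa<\xi\le n\}$ has positive probability for large $n$. In both cases $E(\xi|A)-\kappa$ is nonzero and has the sign of $y_0$. Move the gains to $A$:

$$Y':=\frac{EY_+}{P(A)}\mathbf 1_A-Y_-\in\mathcal X .$$

Then $EY'=0$, and

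$$E[\xi Y']=y_0+[E(\xi|A)-\kappa]\,EY_+=sy_0\quad\text{for some } s>1 .$$

So $Y'/s$ is feasible. Since $Y'\ge -Y_-$,

$$f(Y'/s)\le f(-Y_-/s)\le f(-Y_-)=f(Y),$$

and the second inequality is strict on $\{Y<0\}$. Hence $Ef(Y'/s)<Ef(Y)$, and Remark 2.1 finishes the proof. □

Write $\rho^*$ for $\xi^*$ in the case (2).

**Corollary 3.1** *Let Assumption 3.1 hold. If $z\ne x_0/E\rho$ and $P(\rho=\rho^*)=0$, then (1) has no optimal portfolio. If $z=x_0/E\rho$, the portfolio replicating the constant $z$ is optimal.*

*Proof:* The first claim is Theorem 3.1. In the second, $Y=0$ is feasible and $f\ge0=f(0)$. □

These statements contain Theorems 5.1 and 5.2 of [8], which assume in addition that $f$ is left continuous at $0$ and that the kernel is atomless with full support.

## 4 The Mean–Semivariance Model

For the semivariance, the condition on the atom is exact.

**Theorem 4.1** *Let $f(x)=x_-^2$, let $z\ne x_0/E\rho$, and suppose that $\rho$ is not constant. Then (1) has an optimal portfolio if and only if $P(\rho=\rho^*)>0$.*

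*Proof:* Necessity is Corollary 3.1. For sufficiency put $U:=|\rho-\rho^*|$. The constraints in (3) are equivalent to $EY=0$ and $E[UY]=-|y_0|$. Thus every feasible $Y$ satisfies

$$y_0^2\le (E[UY_-])^2\le E[U^2]\,E[Y_-^2].$$

The random variable

$$Y^*:=\frac{|y_0|}{E[U^2]}\Big(\frac{EU}{P(U=0)}\mathbf 1_{U=0}-U\Big)$$

is feasible and gives equality. □

**Example 4.1** Take $m=1$, $r=0$, $\sigma=1$ and $B(t)=\mathbf 1_{t\le\tau}$, where $\tau:=\inf\{t:W(t)+t/2=\ln2\}$. Then

$$\rho=\exp\{-W(T\wedge\tau)-(T\wedge\tau)/2\}\ge\tfrac12,$$

with equality on the event $\{\tau\le T\}$, which has positive probability. As $E\rho=1$, the kernel is not constant. Hence every target $z>x_0$ has an optimal mean–semivariance portfolio.

Theorem 4.1 of [8] asserts nonexistence without any condition on $\rho$, and is therefore not correct as stated. The last inequality in its display (19), claimed to be strict, is an equality for $Y^*$. The two general results of [8] are unaffected, since they exclude atoms.

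## 5 The General Mean–Risk Model

Throughout this section we make the assumptions of [8, Section 6].

**Assumption 5.1** The law of $\xi$ has no atoms and charges every nonempty open subinterval of $(0,\infty)$. The function $f$ is convex, and is strictly convex at $0$, that is, not affine on any neighborhood of $0$.

Write

$$[\alpha,\beta]:=\partial f(0),\qquad J:=\bigcup_{x\in\mathbf R}\partial f(x),\qquad G(u):=\{x:u\in\partial f(x)\}.$$

For $u$ in the interval $J$, let $g(u)$ be the point of $G(u)$ nearest to $0$. Set $g=-\infty$ to the left of $J$ and $g=+\infty$ to its right. We use the following elementary facts, which are proved in the appendix. The function $g$ is nondecreasing, and for all real $t,u$,

$$u<f'_+(t)\ \Rightarrow\ g(u)\le t,\qquad\quad u>f'_+(t)\ \Rightarrow\ g(u)>t. \tag{4}$$

For all but countably many $u$, $g$ is continuous at $u$ and $G(u)$ has at most one point. Since $\xi$ has no atoms, $\lambda-\mu\xi$ a.s. avoids the exceptional values whenever $\mu\ne0$.

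Define

$$Z(\lambda,\mu):=g(\lambda-\mu\xi),\qquad M:=\{(\lambda,\mu):Z(\lambda,\mu)\in\mathcal X,\ EZ(\lambda,\mu)=0\},$$

and let $\Lambda$ be the projection of $M$ on the $\lambda$-axis. Note that $(\lambda,0)\in M$ if and only if $\lambda\in[\alpha,\beta]$, in which case $Z(\lambda,0)=0$.

**Theorem 5.1** *Let Assumption 5.1 hold.*

(i) *$\Lambda$ is an interval containing $[\alpha,\beta]$, and $M$ is the graph of a function $\mu(\cdot)$ on $\Lambda$. The function $\tilde g(\lambda):=E[\xi Z(\lambda,\mu(\lambda))]$ is continuous on $\Lambda$, zero on $[\alpha,\beta]$, and strictly decreasing on each of $\Lambda\cap(-\infty,\alpha]$ and $\Lambda\cap[\beta,\infty)$.*

(ii) *Problem (3) has an optimal solution if and only if $y_0$ lies in the interval $\tilde g(\Lambda)$. The solution is then unique. It is $0$ if $y_0=0$. Otherwise it is $Z(\lambda,\mu(\lambda))$, where $\lambda$ is the unique root of $\tilde g(\lambda)=y_0$.*

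(iii) *If $J$ is bounded above, then $\min\Lambda=\alpha$. If $J$ is bounded below, then $\max\Lambda=\beta$.*

The proof takes three lemmas. The first is the usual multiplier rule (compare [8, Lemma 6.1] and [2]), which we prove for completeness.

**Lemma 5.1** *A feasible solution of (3) is optimal if and only if it equals $Z(\lambda,\mu)$ for some $(\lambda,\mu)$. There is at most one optimal solution.*

*Proof:* Suppose that $Y=Z(\lambda,\mu)$ is feasible, and put $L:=\lambda-\mu\xi$. For any feasible $X$ we have $f(X)\ge f(Y)+L(X-Y)$, and the last term has mean zero. So $Y$ is optimal.

Conversely, let

$$V(a,b):=\inf\{Ef(X):X\in\mathcal X,\ EX=a,\ E[\xi X]=b\}.$$

This function is convex, and it is finite on $\mathbf R^2$ by Remark 2.1 and Jensen's inequality. A finite convex function on $\mathbf R^2$ has a subgradient at every point [11, Theorem 23.4]. Let $(\lambda,-\mu)$ be one at $(0,y_0)$, and put $L:=\lambda-\mu\xi$. Then every optimal $Y$ minimizes $E[f(X)-LX]$ over $X\in\mathcal X$.

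For a rational $c$ and an integer $n$, the event $\{\xi\le n,\ f(c)-Lc<f(Y)-LY\}$ is null, since otherwise replacing $Y$ by $c$ on it would lower this expectation. By continuity of $f$, it follows that $Y\in G(L)$ a.s.

If $\mu\ne0$, this means that $Y=Z(\lambda,\mu)$. If $\mu=0$, then $Y$ has mean zero and takes values in the interval $G(\lambda)$, on which $f$ is affine. Strict convexity at $0$ forces $Y=0=g(\lambda)$. As $(\lambda,\mu)$ was chosen independently of $Y$, uniqueness follows too. □

**Lemma 5.2** *Let $\mu>0$ and $(\lambda',\mu')\ne(\lambda,\mu)$, and write $Z=Z(\lambda,\mu)$, $Z'=Z(\lambda',\mu')$. If $Z$ is a.s. finite, then $J\supseteq(-\infty,\lambda)$ and $P(Z\ne Z')>0$. If both pairs belong to $M$, then*

$$(\lambda-\lambda')(\mu-\mu')>0,\qquad (\mu-\mu')\,E[\xi(Z-Z')]<0. \tag{5}$$

*Proof:* Put $\ell(x):=\lambda-\mu x$ and $\ell'(x):=\lambda'-\mu'x$. Since $\ell(\xi)\in J$ a.s. and $\xi$ has full support, $J\supseteq(-\infty,\lambda)$. In particular $f'_+$ takes infinitely many values below $\lambda$. The two lines meet at most once, so there are $x>0$ and $t$ with $\ell(x)=f'_+(t)\ne\ell'(x)$. On a small open interval to one side of $x$, the number $f'_+(t)$ lies strictly between $\ell$ and $\ell'$. When $\xi$ falls in that interval, exactly one of $Z,Z'$ exceeds $t$, by (4). Thus $P(Z\ne Z')>0$.

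Now let both pairs belong to $M$. If the first inequality in (5) failed, $\ell-\ell'$ would not change sign on $(0,\infty)$. Neither would $Z-Z'$, which has mean zero and is not zero. This is impossible. Finally, since $g$ is nondecreasing,

$$0<E[(\ell(\xi)-\ell'(\xi))(Z-Z')]=-(\mu-\mu')E[\xi(Z-Z')].\qquad\square$$

Taking $(\lambda',\mu')=(\beta,0)$ shows that the points of $M$ with $\mu>0$ have $\lambda>\beta$. Replacing $f(x)$ by $f(-x)$ replaces $g(u)$ by $-g(-u)$ and $M$ by $-M$. Hence the points with $\mu<0$ have $\lambda<\alpha$, and (5) also holds when $\mu<0$. It follows that $M$ is the graph of a function $\mu(\cdot)$. On $\Lambda\cap(-\infty,\alpha]$ and on $\Lambda\cap[\beta,\infty)$, this function is strictly increasing and $\tilde g$ is strictly decreasing. It remains to show that there are no gaps.

**Lemma 5.3** *If $(\lambda_1,\mu_1)\in M$ and $\mu_1>0$, then $[\beta,\lambda_1]\subseteq\Lambda$, and $\tilde g$ is continuous on $[\beta,\lambda_1]$.*

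*Proof:* *Step 1: a bound* (compare [8, Lemma 6.2]). Put $Z_1:=Z(\lambda_1,\mu_1)$. By (4), $Z_1\le-1$ when $\xi$ is large. Since $\xi Z_1$ is integrable, so is $\xi$, and the constants belong to $\mathcal X$.

For $(\lambda,\mu)\in R:=(-\infty,\lambda_1)\times[0,\mu_1)$, write

$$\lambda-\mu\xi=s(\lambda_1-\mu_1\xi)+(1-s)c,\qquad s=\frac{\mu}{\mu_1},\quad c=\frac{\lambda-s\lambda_1}{1-s}<\lambda_1 .$$

Monotonicity of $g$ gives $|Z(\lambda,\mu)|\le|Z_1|+|g(c)|$, and $g$ is finite on $(-\infty,\lambda_1)$ by Lemma 5.2. So on each compact subset of $R$, the variables $Z(\lambda,\mu)$ are dominated by one member of $\mathcal X$. By dominated convergence, $e(\lambda,\mu):=EZ(\lambda,\mu)$ and $E[\xi Z(\lambda,\mu)]$ are continuous at the points of $R$ with $\mu>0$.

*Step 2: the curve.* For $(\lambda,\mu)$ in the rectangle $Q:=(\beta,\lambda_1)\times(0,\mu_1)$, monotone convergence gives the limits of $e$ at the four sides, possibly infinite:

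$$\begin{aligned}
e(\beta+,\mu)&=EZ(\beta,\mu)<0, & e(\lambda_1-,\mu)&=EZ(\lambda_1,\mu)>0,\\
e(\lambda,0+)&=g(\lambda-)>0, & e(\lambda,\mu_1-)&=EZ(\lambda,\mu_1)<0.
\end{aligned}$$

Here $g(\lambda-)>0$ by (4). The other three signs follow from

$$Z(\beta,\mu)\le Z(\beta,0)=0,\qquad Z(\lambda,\mu_1)\le Z_1\le Z(\lambda_1,\mu),$$

where none of the inequalities is an a.s. equality, by Lemma 5.2.

Thus every horizontal and every vertical segment across $Q$ contains a zero of $e$, that is, a point of $M$. In other words, the increasing function $\mu(\cdot)$ is defined on all of $(\beta,\lambda_1)$ and maps it *onto* $(0,\mu_1)$. It is therefore continuous on $[\beta,\lambda_1]$. By Step 1, $\tilde g$ is continuous on $(\beta,\lambda_1)$.

*Step 3: the ends.* Write $L=\lambda-\mu(\lambda)\xi$ and $Z=g(L)$. As $\lambda\uparrow\lambda_1$, we have $Z\to Z_1$ a.s. By (4), $(L-\beta)Z$ is nonnegative, and its mean is $-\mu(\lambda)\tilde g(\lambda)$. Fatou's lemma gives $\limsup\tilde g(\lambda)\le\tilde g(\lambda_1)$. Since $\tilde g$ is decreasing, it is left continuous at $\lambda_1$.

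As $\lambda\downarrow\beta$, we have $L\to\beta$, and Step 1 provides domination. Since $f$ is not affine near $0$, either $f'_+(\epsilon)>\beta$ for all $\epsilon>0$, or $f'_+(-\epsilon)<\beta$ for all $\epsilon>0$. By (4), $Z_+\to0$ in the first case and $Z_-\to0$ in the second. In either case $E|Z|=2EZ_+=2EZ_-\to0$. So $Z\to0$ in probability, and dominated convergence yields $\tilde g(\lambda)\to0=\tilde g(\beta)$. □

*Proof of Theorem 5.1:* Part (i) follows from the paragraph after Lemma 5.2, together with Lemma 5.3 applied to $f(x)$ and to $f(-x)$. Part (ii) follows from (i) and Lemma 5.1. If $J$ is bounded above and $\mu<0$, then $Z(\lambda,\mu)=+\infty$ with positive probability. So $M$ has no point with $\mu<0$, which means that $\min\Lambda=\alpha$. The other half of (iii) is symmetric. □

**Remark 5.1** To put the result in the form given in [8], let $\underline\lambda\le\bar\lambda$ be the ends of $\Lambda$. By (i), the interval $\tilde g(\Lambda)$ has the ends

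$$\underline y=\lim_{\lambda\uparrow\bar\lambda}\tilde g(\lambda)\le0,\qquad \bar y=\lim_{\lambda\downarrow\underline\lambda}\tilde g(\lambda)\ge0,$$

both read as $0$ if $\Lambda$ is a single point. It contains $\underline y$ exactly when $\bar\lambda\in\Lambda$, and then $\underline y=\tilde g(\bar\lambda)$. It contains $\bar y$ exactly when $\underline\lambda\in\Lambda$, and then $\bar y=\tilde g(\underline\lambda)$. The four cases of [8] now follow from (iii).

- If $J$ is bounded above only, then $\Lambda$ is the set $\bar\Lambda$ of [8], and the solvable values of $y_0$ form $(\underline y,0]$ or $[\underline y,0]$. This is Theorem 6.3 there. The equality $\underline y=\tilde g(\bar\lambda)$ no longer needs the condition $\bar\lambda<\sup J$.
- If $J$ is bounded below only, we obtain the mirror image, Theorem 6.4.
- If $J=\mathbf R$, the description above is Theorem 6.5.
- If $J$ is bounded, then $\Lambda=[\alpha,\beta]$ and only $y_0=0$ is solvable. This is Theorem 6.6.

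**Corollary 5.1** *If Assumption 5.1 holds with $\xi=\rho$, then (1) has an optimal portfolio if and only if $x_0-zE\rho\in\tilde g(\Lambda)$, where $q=2$. This portfolio is unique. It replicates $z+g(\lambda-\mu(\lambda)\rho)$, where $\tilde g(\lambda)=x_0-zE\rho$.*

**Example 5.1** Let $f(x)=e^{-x}$, and let $\rho$ be atomless with full support. Then $J=(-\infty,0)$, $g(u)=-\ln(-u)$ on $J$, and $\alpha=\beta=-1$. For $\mu=e^{-E\ln\rho}$ we have $Z(0,\mu)=E\ln\rho-\ln\rho$, so $(0,\mu)\in M$ and $\Lambda=[-1,0]$. An optimal portfolio therefore exists exactly when

$$-\operatorname{Cov}(\rho,\ln\rho)\le x_0-zE\rho\le0 .$$

This is Example 6.5 of [8], without the separate passage to the limit at $\bar\lambda$ required there.

## 6 Conclusion

The nonexistence theorem for downside risk rests on one observation. Unless the kernel has an atom at the relevant end of its support, the gains of a payoff can always be placed better, and the resulting slack can be spent on shrinking every loss. The theorem for convex risk rests on the ordering of the multipliers, which turns the intermediate value theorem into a continuous curve of solutions. Both arguments use completeness of the market, since they modify payoffs state by state.

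## Appendix

### A The inverse of the subdifferential

**Proposition A.1** *Let $f:\mathbf R\to\mathbf R$ be convex, and define $J$, $G$ and $g$ as in Section 5. Then $J$ is an interval, and for $u\in J$ the set $G(u)$ is a closed interval on which $f$ is affine. The function $g$ satisfies (4) and is nondecreasing. For all but countably many $u$, it is continuous at $u$ and $G(u)$ has at most one point.*

*Proof:* The set $G(u)$ consists of the minimizers of the continuous convex function $f(x)-ux$. So it is a closed interval on which $f$ is affine. If $u$ lies strictly between two points of $J$, this function tends to $+\infty$ as $|x|\to\infty$, and hence $u\in J$.

For $u\notin J$, (4) is immediate because $f'_+(t)\in J$. For $u\in J$, put $x=g(u)$. If $x>t$, then $u\ge f'_-(x)\ge f'_+(t)$. If $x\le t$, then $u\le f'_+(x)\le f'_+(t)$. This proves (4).

If $g(u')\le t<g(u)$, then (4) gives $u'\le f'_+(t)\le u$. So $g$ is nondecreasing, and has only countably many discontinuities. Finally, if $G(u)$ has two points, then $u=f'_+(t)$ for a rational $t$ between them. □
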